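\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\gor}{\gamma_{\mathrm{or}}}
\newcommand{\gnc}{\gamma_{\mathrm{nc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Neural Collapse Is the Flattest Saddle Point\\ of Maximal Coding Rate Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized maximal coding rate reduction (MCR$^2$) objective is known to have only strict saddle points. We ask how strict they are, and which one is the flattest. The critical points are orthogonal sums of tight fusion frames, and we compute the Morse index of each. For $K\ge5$ balanced classes and weak regularization, they realize $\exp(\Theta(d^{2/3}))$ different spectra in dimension $d$. Nevertheless, their least escape curvature has a closed form that does not deteriorate with $d$. With $m$ samples, $K-1\le d<m$, and regularization parameter $\lambda$, it is of order $\lambda/K^2$. It is attained when $K-1$ feature dimensions carry the regular simplex of neural collapse. For unbalanced classes, a weighted simplex is the flattest non-orthogonal saddle up to a factor of two. Finally, every point with a small gradient and with curvature below our bound satisfies an error bound relative to the local maximizers, with constants independent of $d$ and $m$. Perturbed gradient ascent therefore finds a local maximizer in a number of steps nearly linear in $d$.
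\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The principle of maximal coding rate reduction (MCR$^2$) learns features by expanding the whole data set while compressing each class \cite{yu,chan}. It favors classes that fill mutually orthogonal subspaces. Cross-entropy training favors a different geometry, called \emph{neural collapse}, in which each class shrinks to a vertex of a regular simplex \cite{papyan}.

Wang et al.\ \cite{global} described the local maximizers of the regularized MCR$^2$ objective and proved that the Hessian has a positive eigenvalue at every other critical point. That statement is qualitative. Running-time guarantees for escaping saddle points require a lower bound on this eigenvalue, valid also where the gradient is merely small \cite{ge,jin}. For the saddle points whose classes are not orthogonal, no uniform bound is available, and it is conceivable that they become flatter as the dimension grows. This leads to our question:
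\begin{center}
\emph{Which saddle point of MCR$^2$ is the flattest, and how flat is it?}
\end{center}

\subsection{Our Contributions}

\paragraph{Describing and counting the saddle points.} We give the Morse index of every critical point (Theorem~\ref{thm:index}). For balanced classes and weak regularization, the number of critical spectra is polynomial in $d$ for $K\le3$, is $\exp(\Theta(\sqrt d))$ for $K=4$, and is $\exp(\Theta(d^{2/3}))$ for $K\ge5$ (Theorem~\ref{thm:count}).

\paragraph{Finding the flattest saddle point.} We bound the curvature of all saddle points from below by an explicit constant (Theorem~\ref{thm:flat}). For balanced classes and $K-1\le d<m$, the constant is exact, and the extremal non-orthogonal configuration is the neural collapse simplex.

\paragraph{Proving a robust strict saddle property.} The same constant governs approximate critical points (Theorem~\ref{thm:robust}). This gives a dimension-free error bound and a global iteration bound (Corollary~\ref{cor:alg}).

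\subsection{Related Work}

\paragraph{The landscape of MCR$^2$.} The closest work is \cite{global}. The proof of its Proposition~4 splits a critical point along the eigenspaces of the feature covariance and builds an ascent direction from a kernel vector. We borrow both ideas, and part (i) of Theorem~\ref{thm:index} makes that splitting explicit. Wang, Chen, Liu, and Jiang \cite{local} recently proved an error bound and linear convergence near the local maximizers. Their constants depend on the dimension, and they do not bound the time needed to reach that neighborhood. Theorem~\ref{thm:robust} and Corollary~\ref{cor:alg} address both points.

\paragraph{Frames and sums of projections.} Orthogonal sums of tight frames also arise as critical points of frame potentials \cite{bf,cns}; see \cite{ns} for fusion frames. Our counting theorem relies on known results about writing a scalar operator as a sum of projections \cite{krs,cfmwz,blr}. The other theorems do not use them.

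\paragraph{Other landscapes.} The simplex of neural collapse is the global optimum of cross-entropy with unconstrained features \cite{zhu}. For linear networks, indices and second-order classifications of critical points appear in \cite{trager,achour}.

\paragraph{Notation.} We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm, which also defines $\dist$. All projections are orthogonal. A \emph{saddle point} is a critical point that is not a local maximizer. Its \emph{curvature} is its largest Hessian eigenvalue, and its \emph{index} is the number of positive Hessian eigenvalues.

\section{Problem Setup}

\subsection{The Regularized MCR$^2$ Problem}

Let $Z=[Z_1,\dots,Z_K]\in\R^{d\times m}$, where $K\ge2$ and $Z_k$ holds the $m_k\ge1$ features of class $k$. Given a precision $\epsilon>0$, put $p_k=m_k/m$ and $\alpha=d/(m\epsilon^2)$. The objective of \cite{global} is
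\[
F(Z)=\frac12\log\det(I+\alpha ZZ^T)-\sum_{k=1}^K\frac{p_k}{2}\log\det\Big(I+\frac{\alpha}{p_k}Z_kZ_k^T\Big)-\frac\lambda2\|Z\|_F^2 .
\]
With $X=\sqrt\alpha Z$ and $\mu=\lambda/\alpha$, the problem becomes
\begin{equation}\label{eq:f}
\max_X\ f(X)=\frac12\log\det(I+XX^T)-\sum_{k=1}^K\frac{p_k}{2}\log\det\Big(I+\frac{X_k^TX_k}{p_k}\Big)-\frac\mu2\|X\|_F^2 .
\end{equation}
We state our results for $f$; curvatures of $F$ are $\alpha$ times those of $f$. Throughout, we assume
\begin{equation}\label{eq:range}
0<\mu<1,\qquad p_{\max}:=\max_k p_k<c_\mu:=\Big(\frac{1-\mu}{1+\mu}\Big)^2 .
\end{equation}
This is the range of $\lambda$ in \cite{global,local} without its right endpoint. The classes are \emph{balanced} if $p_k=1/K$ for all $k$.

\subsection{A Scalar Equation and the Local Maximizers}

For $0<c\le c_\mu$, define
\[
\omega(c)=\sqrt{(1-\mu)^2-\frac{4\mu c}{1-c}},\qquad x_\pm(c)=\frac{1-\mu\pm\omega(c)}{1+\mu\mp\omega(c)} .
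\]
Both $\omega$ and $x_+$ are strictly decreasing. As checked in Appendix~\ref{app:pre}, the pairs $(c,x_\pm(c))$ are exactly the positive solutions of
\begin{equation}\label{eq:scalar}
\frac1{1+x}-\frac1{1+x/c}=\mu .
\end{equation}
Call $X$ \emph{orthogonal} if $X_k^TX_l=0$ for all $k\ne l$. By \cite[Theorem~1]{global}, the set $\cM$ of local maximizers consists of the orthogonal $X$ for which every nonzero eigenvalue of $X_k^TX_k$ equals $x_+(p_k)$, for each $k$. Blocks $X_k$ of full rank are allowed.

\section{Main Results}\label{sec:main}

\subsection{Characterization of Critical Points}

\begin{theorem}[\bf Critical points and their indices]\label{thm:index}
(i) A matrix $X$ is critical if and only if there are an orthogonal decomposition $\R^d=E_0\oplus\dots\oplus E_t$ with $E_1,\dots,E_t\ne0$, positive solutions $(c_j,x_j)$ of \eqref{eq:scalar} with $x_1<\dots<x_t$, and projections $P_{jk}$ onto subspaces of $E_j$, such that
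\begin{equation}\label{eq:tff}
\sum_{k=1}^K p_kP_{jk}=c_jI_{E_j}\quad(j\in[t]),\qquad X_kX_k^T=p_k\sum_{j=1}^t\frac{x_j}{c_j}P_{jk}\quad(k\in[K]).
\end{equation}
(ii) Put $n_j=\dim E_j$, $r_{jk}=\rank P_{jk}$, and $e_j=\sum_kr_{jk}-n_j$. If $x_j=x_+(c_j)$, let $\kappa_j$ be the dimension of the space of symmetric operators on $E_j$ that commute with every $P_{jk}$. Otherwise, let $\kappa_j=0$. Then the index of $X$ is
\begin{equation}\label{eq:index}
\sum_{j=1}^t\bigg[\sum_{k=1}^K\binom{r_{jk}+1}{2}-\kappa_j+e_j(n_0+\dots+n_{j-1})\bigg].
\end{equation}
\end{theorem}

The first identity in \eqref{eq:tff} says that the class subspaces form a weighted \emph{tight fusion frame} of $E_j$. We call this frame a \emph{block} of $X$. Its scale $x_j$ is that of a single class of mass $c_j$. For $K\ge4$, let $\rho_K=(K-\sqrt{K^2-4K})/2$.

\begin{theorem}[\bf Number of critical spectra]\label{thm:count}
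Fix $K$ and $\mu$, and let the classes be balanced with $m_k\ge d$. Let $\mathcal N(d)$ be the number of distinct spectra of $XX^T$ at critical points, where spectra record multiplicities. As $d\to\infty$,
\[
\log\mathcal N(d)=\begin{cases}
O(\log d)&\text{if }K\le3,\text{ or }K\ge4\text{ and }Kc_\mu<\rho_K,\\
\Theta(d^{1/2})&\text{if }K=4\text{ and }Kc_\mu\ge\rho_K,\\
\Theta(d^{2/3})&\text{if }K\ge5\text{ and }Kc_\mu>\rho_K.
\end{cases}
\]
\end{theorem}

The spectrum is continuous and takes finitely many values on the critical set. Hence that set has at least $\mathcal N(d)$ connected components. The local maximizers account for only $d+1$ of the spectra.

\subsection{The Flattest Saddle Point}

For $J\subseteq[K]$ with $|J|\ge2$, let
\[
c_J=\frac{\sum_{k\in J}p_k}{|J|-1},\qquad \delta_J=\max\Big\{\frac1{|J|-1},\ 1-\frac{\min_{k\in J}p_k}{c_J}\Big\}.
\]

\begin{definition}\label{def:simplex}
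Suppose that $\max_{k\in J}p_k<c_J\le c_\mu$. The numbers $y_k=1-p_k/c_J$, $k\in J$, are positive and sum to one. Let $(u_k)_{k\in J}$ have Gram matrix $x_+(c_J)(I-\sqrt y\sqrt y^{\,T})$, with square roots taken entrywise. A \emph{simplex saddle} on $J$ is a matrix $X$ with
\[
X_kX_k^T=u_ku_k^T+x_+(p_k)Q_k\quad(k\in J),\qquad X_k=0\quad(k\notin J),
\]
where the $Q_k$ are mutually orthogonal projections that sum to the projection onto $\{u_k:k\in J\}^\perp$.
\end{definition}

The $u_k$ span $|J|-1$ dimensions, so such an $X$ exists whenever $|J|-1\le d<\sum_{k\in J}m_k$. For balanced classes and $J=[K]$, the $u_k$ are the vertices of a centered regular simplex. If $d=K-1$, then after a rotation $X_k\mapsto X_kO_k$, which preserves $f$, every column of $X_k$ equals $u_k/\sqrt{m_k}$. This is exactly neural collapse. For larger $d$, the remaining dimensions are arranged as at a local maximizer.

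Define
\[
\Gamma(c,\delta)=\mu\bigg(\sqrt{\omega(c)^2+\frac{4c\delta}{(1-c)^2}}-\omega(c)\bigg),
\]
\[
\gor=2\mu\,\omega(p_{\max}),\qquad \gnc=\min\{\Gamma(c_J,\delta_J):|J|\ge2,\ c_J\le c_\mu\},
\]
with $\min\emptyset=\infty$. Both constants are positive and depend only on $\mu$ and $(p_k)$.

\begin{theorem}[\bf The flattest saddle point]\label{thm:flat}
(i) The least curvature of an orthogonal saddle point is $\gor$.\\
(ii) Every non-orthogonal critical point has curvature at least $\gnc$. In particular, none exists if $\gnc=\infty$. If $\gnc<\infty$ and $K-1\le d\le\min_km_k$, some simplex saddle has curvature at most $2\gnc$.\\
(iii) Suppose that the classes are balanced, $K\ge3$, $K-1\le d<m$, and $\mu\le\mu_K:=\frac{\sqrt{K-1}-1}{\sqrt{K-1}+1}$. Then the least curvature of a non-orthogonal critical point is exactly
\begin{equation}\label{eq:exact}
\gnc=\mu\bigg(\sqrt{\omega_*^2+\frac4{(K-2)^2}}-\omega_*\bigg),\qquad \omega_*=\sqrt{(1-\mu)^2-\frac{4\mu}{K-2}} .
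\end{equation}
Every simplex saddle on $[K]$ has index $K-1$, and all its positive Hessian eigenvalues equal $\gnc$. Conversely, at any critical point of curvature $\gnc$, a block with $e_j>0$ is an orthogonal sum of regular simplices with $K$ vertices each. If $K\ge5$, then $\gnc\le\gor$, so no saddle point is flatter.
\end{theorem}

For balanced classes with $\mu>\mu_K$, we have $\gnc=\infty$, and part (i) gives the exact constant. For fixed $\mu$ and large $K$, formula \eqref{eq:exact} gives $F$ a curvature asymptotic to $2\lambda/((1-\mu)K^2)$. The least curvature of an orthogonal saddle is asymptotic to $2\lambda(1-\mu)$, which is larger by a factor of order $K^2$.

\paragraph{The excluded endpoint.} The proof of Theorem~\ref{thm:index} is valid for every $\mu\in(0,1)$. Suppose that $p_{\max}=c_\mu$. Take $X$ of rank one, supported on a largest class, with squared singular value $x_+(p_{\max})=x_-(p_{\max})$. Its index is zero, while \eqref{eq:factor} below shows that $f$ strictly decreases along the ray from $0$ through $X$. It is therefore neither a strict saddle nor a local maximizer, and this endpoint should be omitted from the statements in \cite{global,local}.

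\subsection{A Robust Strict Saddle Property}

Let $\gamma_*=\min\{\gor,\gnc\}$.

\begin{theorem}[\bf Dimension-free error bound]\label{thm:robust}
For every $\gamma\in(0,\gamma_*)$ there are $\eta,C>0$, depending only on $\gamma$, $\mu$, and $(p_k)$, with the following property. For all $d$, $m$, and $X\in\R^{d\times m}$,
\[
\|\nabla f(X)\|_F\le\eta\ \text{ and }\ \nabla^2f(X)\preceq\gamma I\quad\Longrightarrow\quad \dist(X,\cM)\le C\|\nabla f(X)\|_F .
\]
\end{theorem}

For balanced classes and $K-1\le d<m$, the range of $\gamma$ is optimal, because Theorem~\ref{thm:flat} provides a saddle point of curvature $\gamma_*$. The gradient and Hessian have dimension-free Lipschitz constants (Appendix~\ref{app:pre}). Thus the hypotheses hold within a fixed distance of $\cM$, and the local error bound of \cite{local} holds with a radius and a constant independent of $d$ and $m$.

\begin{cor}\label{cor:alg}
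Fix $\mu$, $(p_k)$, and $R>0$. Let $\|X^0\|_F^2\le Rd$ and $\varepsilon,\pi\in(0,1/2)$. With suitable parameters, the perturbed gradient method of \cite{jin} started at $X^0$ and followed by gradient ascent reaches distance $\varepsilon$ from $\cM$, with probability at least $1-\pi$, in
\[
O\big(d\log^4(dm/\pi)+\log(1/\varepsilon)\big)
\]
iterations.
\end{cor}

Unit-norm features $Z$ satisfy the hypothesis with $R=\epsilon^{-2}$. The corollary does not specify which local maximizer is reached.

\section{Proofs of Main Results}\label{sec:proofs}

This section states the three propositions behind our results. Appendix~\ref{app:props} proves them, and Appendix~\ref{app:thms} deduces the theorems. Let
\[
A=(I+XX^T)^{-1},\quad L=A-\mu I,\quad B_k=(I+X_k^TX_k/p_k)^{-1},\quad B=B_1\oplus\dots\oplus B_K .
\]
For $D=[D_1,\dots,D_K]$, put $\Delta=XD^T+DX^T$ and $\Delta_k=X_k^TD_k+D_k^TX_k$. Differentiating \eqref{eq:f} gives
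\begin{align}
\nabla f(X)&=LX-XB,\label{eq:grad}\\
\nabla^2f(X)[D,D]&=\langle D,LD-DB\rangle-\frac12\tr\big[(A\Delta)^2\big]+\sum_k\frac1{2p_k}\tr\big[(B_k\Delta_k)^2\big].\label{eq:hess}
\end{align}
The right-hand sides also make sense when the $X_k$ are bounded operators between real Hilbert spaces and $D$ has finite rank. In that setting we take them as definitions, and call $X$ critical if $LX=XB$. Propositions~\ref{prop:block} and~\ref{prop:ascent} hold in this generality.

\subsection{Analysis of a Single Block}

\begin{prop}\label{prop:block}
Let $X$ be critical and let $b<1$ be an eigenvalue of $B$. Put $W=\ker(B-bI)$, which is the sum of the spaces $\ker(B_k-bI)$, and $E=\ker(L-bI)$. Set
\[
a=b+\mu,\qquad x=1/a-1,\qquad s=1/b-1,\qquad c=x/s,\qquad w=a+b-1 .
\]
(i) The pair $(c,x)$ is a positive solution of \eqref{eq:scalar}, and $X$ restricts to a map $Y=[Y_1,\dots,Y_K]:W\to E$ with $YY^T=xI$ and $Y_k^TY_k=p_ksI$.\\
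(ii) Let $\cS=\{[Y_1S_1,\dots,Y_KS_K]\}$ and $\cT=\{TY\}$, where $S_k$ and $T$ range over symmetric Hilbert--Schmidt operators. Let $\Pi_\cS,\Pi_\cT$ be the projections onto these spaces. For $D:W\to E$, extended by zero on $W^\perp$,
\begin{equation}\label{eq:two}
\nabla^2f(X)[D,D]=\beta\|\Pi_\cS D\|_F^2-\xi\|\Pi_\cT D\|_F^2,
\end{equation}
where $\beta,\xi>0$, $\beta-\xi=2\mu w$, and $\beta\xi=4\mu^2c/(1-c)^2$.
\end{prop}

The Hessian of a block is thus determined by the principal angles between $\cS$ and $\cT$. A linear dependence among the classes forces one of these angles to be large.

\subsection{Analysis of Ascent Directions}

\begin{prop}\label{prop:ascent}
Let $X$ be critical.\\
(i) If $Xq=0$ and $Bq=bq$ for some $q\ne0$ and $b<1$, then some finite-rank $D$ with $\|D\|_F=1$ has $\nabla^2f(X)[D,D]\ge\gnc$.\\
(ii) If $x_-(p_k)$ is an eigenvalue of $X_k^TX_k$ for some $k$, the same conclusion holds with $\gor$ in place of $\gnc$.
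\end{prop}

Because these directions have finite rank, a compactness argument transfers the conclusion to approximate critical points, uniformly in the dimension.

\begin{prop}\label{prop:compact}
For $0<\gamma<\gamma_*$ there is $\eta_0\in(0,1]$, depending only on $\gamma$, $\mu$, and $(p_k)$, such that every matrix $X$ with $\|\nabla f(X)\|_F\le\eta_0$ and $\nabla^2f(X)\preceq\gamma I$ satisfies $\|X\|\le2/\mu$ and the following:\\
(i) $\|Xq\|+\|(B-bI)q\|\ge\eta_0\|q\|$ for all $q\in\R^m$ and $b\in[0,1-\mu/2]$;\\
(ii) for every $k$, the eigenvalues of $X_k^TX_k$ are at distance at least $\eta_0$ from $x_-(p_k)$.
\end{prop}

\section{A Numerical Example}

The balanced synthetic experiment in \cite{global} uses $d=100$, $m=200$, $\epsilon=0.5$, $\lambda=0.1$, and $K=4$, so that $\mu=0.05$. The table evaluates Theorem~\ref{thm:flat} for these parameters and for two larger values of $K$. Its entries are curvatures of $F$, computed from the formulas.

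\begin{center}
\begin{tabular}{lccc}
\toprule
&$K=4$&$K=10$&$K=100$\\
\midrule
Flattest orthogonal saddle&$0.183$&$0.188$&$0.190$\\
Simplex saddle on $[K]$&$4.47\cdot10^{-2}$&$3.28\cdot10^{-3}$&$2.19\cdot10^{-5}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Raising the feature dimension can create superpolynomially many families of saddle points for MCR$^2$, but their curvature stays bounded below. The flatness is governed by the number of classes, through the neural collapse simplex. Two quantitative questions remain. The factor of two in Theorem~\ref{thm:flat}(ii) leaves the exact unbalanced constant open. Also, while the threshold $\gamma_*$ is explicit, our compactness argument gives no explicit values for $\eta$ and $C$.

\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Preliminaries}\label{app:pre}

\paragraph{The scalar equation.} Let $(c,x)$ be a positive solution of \eqref{eq:scalar}. Put $a=1/(1+x)$, $b=a-\mu$, and $w=a+b-1$. Then
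\[
4(1-a)b=(1-\mu)^2-w^2,\qquad 4a(1-b)=(1+\mu)^2-w^2 .
\]
The ratio of these two numbers is $c$, and they differ by $4\mu$. Therefore $c<1$ and
\begin{equation}\label{eq:ab}
(1-a)b=\frac{\mu c}{1-c},\qquad a(1-b)=\frac{\mu}{1-c},\qquad w^2=(1-\mu)^2-\frac{4\mu c}{1-c} .
\end{equation}
It follows that $c\le c_\mu$ and $w=\mp\omega(c)$. Since $a=(1+\mu+w)/2$, we get $x=x_\pm(c)$. Reversing the computation shows that each pair $(c,x_\pm(c))$ is a solution. Clearing denominators then gives
\begin{equation}\label{eq:factor}
\frac1{1+y}-\frac1{1+y/c}-\mu=-\mu\,\frac{(y-x_-(c))(y-x_+(c))}{(1+y)(c+y)} .
\end{equation}
For $\delta>0$, the function $\Gamma$ is strictly increasing in both arguments, because $\omega$ decreases and $c/(1-c)^2$ increases. It is concave in $\delta$ and vanishes at $\delta=0$, so $\Gamma(c,2\delta)\le2\Gamma(c,\delta)$.

\paragraph{Smoothness.} Let $\hat X=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. Then $\det(I+XX^T)=\det(I+\mathrm i\hat X)$ and $\|(I+\mathrm i\hat X)^{-1}\|\le1$. For $n\ge2$, the $n$-th derivative of the log-determinant along $D$ has modulus
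\[
(n-1)!\,\big|\tr\big[((I+\mathrm i\hat X)^{-1}\hat D)^n\big]\big|\le(n-1)!\,\|\hat D\|_F^n .
\]
The same bound applies to $X_k/\sqrt{p_k}$. Hence $\nabla f$ and $\nabla^2f$ are globally Lipschitz, with constants $\ell$ and $\varrho$ that depend only on $\mu$ and $(p_k)$.

\section{Proofs in Section~\ref{sec:proofs}}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:block}}

(i) The identity $LX=XB$ and its transpose give $XW\subseteq E$ and $X^TE\subseteq W$. The definitions of $B$ and $L$ now give $Y_k^TY_k=p_ksI$ and $YY^T=xI$. Since $s>0$, we have $Y\ne0$, and so $x>0$. Equation \eqref{eq:scalar} is the identity $a-b=\mu$.

(ii) The first term of \eqref{eq:hess} vanishes. By (i),
\[
\Pi_\cT D=\frac{\Delta Y}{2x},\qquad (\Pi_\cS D)_k=\frac{Y_k\Delta_k}{2p_ks}.
\]
The squared norms of the two projections are $\|\Delta\|_F^2/(4x)$ and $\sum_k\|\Delta_k\|_F^2/(4p_ks)$. This proves \eqref{eq:two} with $\xi=2a^2x=2a(1-a)$ and $\beta=2b^2s=2b(1-b)$. Finally, $\beta-\xi=2(a-b)(a+b-1)=2\mu w$, and \eqref{eq:ab} gives the product. \qed

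\paragraph{Eigenvalues of a block.} Let $D\in\cS$ be a unit vector with $\delta=1-\|\Pi_\cT D\|_F^2>0$. Consider the operator $\beta\langle D,\cdot\rangle D-\xi\Pi_\cT$ on the span of $D$ and $\Pi_\cT D$. If $\delta<1$, it has trace $\beta-\xi$ and determinant $-\beta\xi\delta$. Its only positive eigenvalue is therefore
\begin{equation}\label{eq:nu}
\nu(\delta)=\mu\bigg(w+\sqrt{w^2+\frac{4c\delta}{(1-c)^2}}\bigg)\ge\Gamma(c,\delta),
\end{equation}
with equality if and only if $x=x_+(c)$. If $\delta=1$, the span is a line and the eigenvalue is $\beta=\nu(1)$. In both cases the form \eqref{eq:two} dominates this operator, so it is at least $\nu(\delta)$ on some unit vector of the span.

In finite dimension, let $D$ run through an orthonormal eigenbasis of $\Pi_\cS\Pi_\cT|_\cS$, with eigenvalues $1-\delta$. The spans of $D$ and $\Pi_\cT D$ are mutually orthogonal and invariant under both projections, and \eqref{eq:two} is nonpositive on their common orthogonal complement. Each $\delta>0$ thus contributes exactly one positive eigenvalue, $\nu(\delta)$. The basis vectors with $\delta=0$ span $\cS\cap\cT$ and contribute the eigenvalue $2\mu w$.

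\subsection{Proof of Proposition~\ref{prop:ascent}}

(i) Work in the block belonging to $b$. Write $q=\sum_kq_k$ by classes, and put $J=\{k:q_k\ne0\}$, $N=|J|$, and $v_k=q_k/\|q_k\|$ for $k\in J$. Each $Y_k$ is injective, so $N\ge2$. Define
\[
M_{kl}=\langle Yv_k,Yv_l\rangle/x\qquad(k,l\in J).
\]
Since $Y^TY/x$ is a projection, $0\preceq M\preceq I$. Moreover, $M_{kk}=p_k/c$, and $M$ is singular because $Yq=0$. Hence $\tau:=\tr M\le N-1$, which means that $c_J\le c$. In particular, $c_J\le c_\mu$.

The directions $D^{(k)}=Yv_kv_k^T/\|Yv_k\|$ are orthonormal elements of $\cS$. Using $\Pi_\cT(Yvv^T)=(Yv)(Yv)^TY/x$, we obtain
\begin{equation}\label{eq:theta}
\Theta_{kl}:=\langle\Pi_\cT D^{(k)},\Pi_\cT D^{(l)}\rangle=\frac{M_{kl}^2}{\sqrt{M_{kk}M_{ll}}} .
\end{equation}
The matrix $\Theta$ has trace $\tau$. Its Rayleigh quotient at $(\sqrt{M_{kk}})_k$ is $\tr(M^2)/\tau$, which is at least $\tau/(N-1)$ because $\rank M\le N-1$. Averaging its $N-1$ smallest eigenvalues gives
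\[
\lambda_{\min}(\Theta)\le\frac{\tau-\tau/(N-1)}{N-1}\le\frac{N-2}{N-1}.
\]
We also have $\lambda_{\min}(\Theta)\le\min_k\Theta_{kk}\le\min_{k\in J}p_k/c_J$. So some unit combination $D$ of the $D^{(k)}$ has $\delta=1-\|\Pi_\cT D\|_F^2\ge\delta_J$. By \eqref{eq:nu}, a finite-rank unit direction has Hessian value at least
\begin{equation}\label{eq:chain}
\nu(\delta)\ge\Gamma(c,\delta)\ge\Gamma(c_J,\delta_J)\ge\gnc .
\end{equation}

(ii) Let $v$ be the given eigenvector. It is an eigenvector of $B$ with $b=(1+x_-(p_k)/p_k)^{-1}$, so $w=2b+\mu-1=\omega(p_k)$. The normalization of $Yvv^T\in\cS$ has Hessian value at least $\beta-\xi=2\mu\omega(p_k)\ge\gor$. \qed

\subsection{Proof of Proposition~\ref{prop:compact}}

We have $\|AX\|\le1/2$ and $\|XB\|^2\le\sum_k\|X_kB_k\|^2\le\sum_kp_k/4=1/4$. Thus $\|\nabla f(X)\|_F\le1$ implies $\mu\|X\|\le2$.

Suppose that no $\eta_0$ works. Then there are matrices $X^{(n)}$, of varying sizes, that satisfy the hypotheses with $\eta_0=1/n$ and violate (i) or (ii). Passing to a subsequence, assume that they all violate the same assertion, with the same $k$ in case (ii).

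Fix a free ultrafilter on $\mathbb N$ and form the ultraproducts of the row spaces $\R^d$ and of each class space $\R^{m_k}$. These are the Hilbert spaces of bounded sequences, with the ultralimit of the inner products, modulo sequences of norm zero. Uniformly bounded sequences of matrices induce bounded operators, compatibly with sums, products, and transposes. We obtain operators $X,A,L,B$ related by the formulas of Section~\ref{sec:proofs}, and $LX=XB$.

A finite-rank operator $D=\sum_iu_iv_i^T$ lifts to matrices $D^{(n)}$ by choosing representatives of $u_i$ and $v_i$. Both $\|D\|_F^2$ and \eqref{eq:hess} are polynomials in finitely many inner products of the vectors $u_i,v_i$ and their images under products of $X_k,X_k^T,A,B_k$ and the class projections. They are therefore the ultralimits of their finite-dimensional counterparts. Consequently,
\[
\nabla^2f(X)[D,D]\le\gamma\|D\|_F^2\quad\text{for all finite-rank }D.
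\]
If (i) is violated, the violating unit vectors define a unit vector $q$ with $Xq=0$ and $Bq=bq$ for some $b\le1-\mu/2$. If (ii) is violated, the violating unit eigenvectors define an eigenvector of $X_k^TX_k$ with eigenvalue $x_-(p_k)$. Either case contradicts Proposition~\ref{prop:ascent}, since $\gamma<\gamma_*$. \qed

\section{Proofs in Section~\ref{sec:main}}\label{app:thms}

\subsection{Proof of Theorem~\ref{thm:index}}

(i) Let $X$ be critical, and let $b_1>\dots>b_t$ be the eigenvalues of $B$ below one. Proposition~\ref{prop:block} gives surjections $Y_j:W_j\to E_j$, with parameters $a_j,x_j,s_j,c_j,w_j$. The remaining space $W_0=\ker(B-I)=\bigoplus_k\ker X_k$ is annihilated by $X$. Setting $E_0=\ker X^T$ and $P_{jk}=Y_{jk}Y_{jk}^T/(p_ks_j)$ gives \eqref{eq:tff}.

Conversely, \eqref{eq:tff} gives $XX^T=x_jI$ on $E_j$. By \eqref{eq:scalar}, the operators $L$ and $(I+X_kX_k^T/p_k)^{-1}$ then agree on the range of $X_k$. Hence $LX_k=X_kB_k$.

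(ii) Split $D$ into components $D_{ij}:W_j\to E_i$. The form \eqref{eq:hess} is an orthogonal sum over unordered pairs $\{i,j\}$, which we treat in turn.

\paragraph{Diagonal pairs.} On $D_{00}$ the form is $-\mu\|D_{00}\|_F^2$. For $j\ge1$, the discussion after \eqref{eq:nu} shows that the index on $D_{jj}$ is $\dim\cS$ if $w_j>0$, and $\dim\cS-\dim(\cS\cap\cT)$ if $w_j\le0$. The latter case is $x_j=x_+(c_j)$. Clearly $\dim\cS=\sum_k\binom{r_{jk}+1}2$. For symmetric $T$, we have $TY_j\in\cS$ exactly when $T$ preserves the range of every $Y_{jk}$, in which case $S_k=Y_{jk}^TTY_{jk}/(p_ks_j)$. This is equivalent to $T$ commuting with every $P_{jk}$. We obtain the first two terms of \eqref{eq:index}.

\paragraph{Pairs $\{0,j\}$.} Write $U=D_{0j}$ and $V=D_{j0}$. Since $a_jx_j=1-a_j$ and $b_js_j=1-b_j$, the form is
\[
(1-a_j)\big\|U(I-Y_j^TY_j/x_j)\big\|_F^2-(1-b_j)\sum_k\|(I-P_{jk})V_k\|_F^2 .
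\]
As $\dim\ker Y_j=e_j$, its index is $n_0e_j$.

\paragraph{Pairs with $1\le i<j$.} With $U=D_{ij}$ and $V=D_{ji}$, the form is
\[
(b_i-b_j)\big(\|U\|_F^2-\|V\|_F^2\big)-a_ia_j\|UY_j^T+Y_iV^T\|_F^2+b_ib_j\sum_k\frac{\|Y_{ik}^TU_k+V_k^TY_{jk}\|_F^2}{p_k}.
\]
It is positive definite on $\{V=0,\ UY_j^T=0\}$, which has dimension $n_ie_j$. It is negative definite on $\{U=0,\ V_k^TY_{jk}=0\text{ for all }k\}$, which has dimension $\sum_kr_{ik}(n_j-r_{jk})$.

The function $f$ is invariant under left rotations and under right rotations within classes. Hence the kernel of the Hessian contains all pairs
\[
(U,V)=(\Omega Y_j+Y_iN,\ -\Omega^TY_i-Y_jN^T),
\]
where $\Omega:E_j\to E_i$ is arbitrary and $N:W_j\to W_i$ preserves classes. If such a pair vanishes, then $x_j\Omega=-Y_iNY_j^T=x_i\Omega$. So $\Omega=0$, and $N=0$ because each $Y_{ik}$ is injective. These pairs therefore form a space of dimension $n_in_j+\sum_kr_{ik}r_{jk}$.

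This space meets the negative definite one trivially, and the form is nonpositive on their sum. The total dimension is $n_i\sum_kr_{jk}+n_j\sum_kr_{ik}$, so the sum has codimension $n_ie_j$. The index is thus exactly $n_ie_j$. Adding all contributions proves \eqref{eq:index}. \qed

\subsection{Proof of Theorem~\ref{thm:count}}

Say that $\rho$ is \emph{realized in dimension $n$} if $\rho I_n$ is a sum of $K$ real projections. We use three known facts.

\begin{enumerate}
\item[(a)] For $K\le3$, finitely many $\rho$ are realized. For $K\ge4$, finitely many are realized in each compact subset of $[0,\rho_K)$. For $K=4$, every realized value is $2$ or $2\pm2/h$ with $h\in\mathbb N$ \cite{krs}.
\item[(b)] If $\rho<K-1$ is realized in dimension $n$, then $\psi(\rho)=1+1/(K-1-\rho)$ is realized in dimension $(K-1-\rho)n$. This is the spatial complement followed by the Naimark complement \cite[Theorems~2.5 and~2.6]{blr}.
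\item[(c)] If $2r<h$ and $K\ge\lceil h/r\rceil+2$, there are $K$ projections of rank $r$ on $\mathbb C^h$ with sum $(Kr/h)I$ \cite{cfmwz}. Thus $Kr/h$ is realized in dimension $2h$.
\end{enumerate}

Since $m_k\ge d$, any projections satisfying the first identity of \eqref{eq:tff} come from a critical point. Also, $x$ determines $c$ in \eqref{eq:scalar}. A critical spectrum is therefore a choice of distinct eigenvalues $x_\pm(\rho/K)$ with $0<\rho\le Kc_\mu$, each with a multiplicity in which $\rho$ is realized, such that the multiplicities sum to at most $d$. Fact (a) now proves the first case.

\paragraph{Upper bounds.} Taking traces shows that the multiplicity is divisible by the reduced denominator of $\rho$. Let $M_h$ be the number of possible eigenvalues with denominator $h$. Then $M_h\le2Kh$, and $M_h=O(1)$ if $K=4$. For $0<u\le1$,
\[
\log\mathcal N(d)\le ud-\sum_{h\ge1}M_h\log(1-e^{-uh}) .
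\]
The sum is $O(u^{-1})$ for $K=4$ and $O(u^{-2})$ in general. Take $u=d^{-1/2}$ and $u=d^{-1/3}$, respectively.

\paragraph{Lower bounds.} Let $K=4$. Start with $\rho=0$ in dimension $1$ and $\rho=1$ in dimension $2$. By (b) and induction, $2-2/h$ is realized in dimension $h$. Every subset of the values with $2\le h\le\sqrt d$ fits in $\R^d$, which gives $2^{\Omega(\sqrt d)}$ spectra.

Let $K\ge5$. The map $\psi$ is strictly increasing and convex on $[0,K-1)$, with fixed points $\rho_K<K/2<K-\rho_K$. Hence its iterates satisfy $\psi^i(K/2)\downarrow\rho_K$. Fix $i$ with $\psi^i(K/2)\le Kc_\mu$. There are $\Theta(H^2)$ coprime pairs $(r,h)$ with $2r<h<3r$ and $h\le H$. By (b) and (c), they give distinct values $\psi^i(Kr/h)\le Kc_\mu$, each realized in dimension at most $2K^iH$. If $H$ is a small multiple of $d^{1/3}$, every subset of these values fits in $\R^d$. This gives $2^{\Omega(d^{2/3})}$ spectra. \qed

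\subsection{Proof of Theorem~\ref{thm:flat}}

(i) At an orthogonal critical point, $P_{jk}\ne0$ forces $c_j=p_k$. The nonzero eigenvalues of $X_k^TX_k$ thus lie in $\{x_-(p_k),x_+(p_k)\}$. If $X\notin\cM$, Proposition~\ref{prop:ascent}(ii) gives curvature at least $\gor$. For equality, take $X$ of rank one in a largest class, with squared singular value $x_-(p_{\max})$. Its index is one by \eqref{eq:index}, and its positive eigenvalue is $\beta-\xi=\gor$.

(ii) If every $Y_j$ is injective, then $Y_j^TY_j=x_jI$ for all $j$, so $X$ is orthogonal. At a non-orthogonal critical point, Proposition~\ref{prop:ascent}(i) therefore applies and gives the lower bound.

Now consider a simplex saddle on $J$. The matrix $M=I-\sqrt y\sqrt y^{\,T}$ is a projection with diagonal $p_k/c_J$. So the $u_k$ form a block with $(c,x)=(c_J,x_+(c_J))$, and $X$ is critical by Theorem~\ref{thm:index}. Since $p_k<c_J$ for $k\in J$, this block has the smallest $x_j$. All other blocks have $e_j=0$ and $\kappa_j=\sum_k\binom{r_{jk}+1}2$, and $n_0=0$. By the proof of Theorem~\ref{thm:index}, all positive Hessian eigenvalues come from the diagonal pair of the simplex block.

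In that block the directions $D^{(k)}$ form a basis of $\cS$. The positive Hessian eigenvalues are thus $\Gamma(c_J,\delta)$, where $\delta$ runs through the nonzero eigenvalues of $I-\Theta$, with $\Theta$ given by \eqref{eq:theta}. For $z_k=\sqrt{1-y_k}\,\zeta_k$, we compute
\begin{equation}\label{eq:var}
z^T(I-\Theta)z=\sum_{k<l}y_ky_l(\zeta_k-\zeta_l)^2\le2\sum_ky_kz_k^2 .
\end{equation}
Hence the curvature is at most $\Gamma(c_J,2\max_ky_k)$.

Let $J_0$ attain the minimum defining $\gnc$, and start with $J=J_0$. While $\max_{k\in J}p_k\ge c_J$, delete a largest class from $J$. Such a step requires $|J|\ge3$, does not increase $c_J$, and does not change $\min_{k\in J}p_k$. The final set has $\max_{k\in J}p_k<c_J\le c_{J_0}$ and $\max_ky_k\le\delta_{J_0}$. It carries a simplex saddle because $K-1\le d\le\min_km_k$. The curvature of this saddle is at most $\Gamma(c_{J_0},2\delta_{J_0})\le2\gnc$.

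(iii) For balanced classes and $|J|=N$, we have $c_J=N/(K(N-1))$ and $\delta_J=1/(N-1)$. Both are smallest at $N=K$, and $c_{[K]}=1/(K-1)\le c_\mu$ is equivalent to $\mu\le\mu_K$. Thus $\gnc=\Gamma(\frac1{K-1},\frac1{K-1})$, which is \eqref{eq:exact}. With $y_k=1/K$, the identity in \eqref{eq:var} shows that $I-\Theta$ has eigenvalue $0$ once and eigenvalue $1/(K-1)$ with multiplicity $K-1$. This proves the claims about simplex saddles.

Suppose next that a critical point of curvature $\gnc$ has a block $Y$ with $e=\dim\ker Y>0$. Equality must hold throughout \eqref{eq:chain}, so $c=1/(K-1)$. Write $I-Y^TY/x=\Psi^T\Psi$ with $\Psi=[\Psi_1,\dots,\Psi_K]$ and $\Psi\Psi^T=I_e$. Then $\Psi_k^T\Psi_k=I/K$. The $K$ projections $K\Psi_k\Psi_k^T$ sum to $KI_e$, so each equals $I_e$. Every $\sqrt K\Psi_k$ is therefore orthogonal, and in suitable orthonormal bases of the class spaces,
\[
Y^TY=x\Big(I_K-\frac1K\mathbf 1\mathbf 1^T\Big)\otimes I_e .
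\]
This is the Gram matrix of $e$ mutually orthogonal regular simplices.

Finally, let $K\ge5$. Formula \eqref{eq:exact} gives $\gnc\le2\mu/(K-2)$. The quantity $\omega(1/K)^2=(1-\mu)^2-4\mu/(K-1)$ decreases in $\mu$. Using $(1-\mu_K)^2=4\mu_K/(K-2)$ and $4\mu_K\ge4/3\ge(K-1)/(K-2)$, we get
\[
\omega(1/K)^2\ge\frac{4\mu_K}{(K-1)(K-2)}\ge\frac1{(K-2)^2}.
\]
Hence $\gor\ge2\mu/(K-2)\ge\gnc$. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}

Take $\eta\le\eta_0$, with $\eta_0$ from Proposition~\ref{prop:compact}, and put $G=\nabla f(X)$. The symbol $\lesssim$ hides constants depending only on $\gamma$, $\mu$, and $(p_k)$. Choose an orthonormal eigenbasis of $B$ in which each vector is supported on one class. For a basis vector $v$, let $g(v)=\|Gv\|+\|G^TXv\|$. Since $\|X\|\le2/\mu$,
\begin{equation}\label{eq:sum}
\sum_vg(v)^2\lesssim\|G\|_F^2 .
\end{equation}
Let $v$ belong to class $k$, and put $y=\|Xv\|^2$ and $b=(1+y/p_k)^{-1}$. Then $Bv=bv$ and $(L-bI)Xv=Gv$.

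\paragraph{Small singular values.} If $b>1-\mu/2$, then $L-bI\preceq-(\mu/2)I$. Hence $\|Xv\|\lesssim g(v)$.

\paragraph{The other singular values.} If $b\le1-\mu/2$, put $a=b+\mu$, $x=1/a-1$, and $q=(X^TX-xI)v$. From \eqref{eq:grad} and its transpose,
\[
Xq=-a^{-1}(I+XX^T)Gv,\qquad (B-bI)q=X^TGv-G^TXv .
\]
Proposition~\ref{prop:compact}(i) gives $\|q\|\lesssim g(v)$, and so $|y-x|=|\langle v,q\rangle|\lesssim g(v)$. The left-hand side of \eqref{eq:factor} with $c=p_k$ equals $a(x-y)/(1+y)$. Since $y$ is bounded and $|y-x_-(p_k)|\ge\eta_0$, it follows that $|y-x_+(p_k)|\lesssim g(v)$. Therefore
\begin{equation}\label{eq:active}
\|(X^TX-x_+(p_k)I)v\|\lesssim g(v).
\end{equation}

\paragraph{Constructing a nearby maximizer.} Let the columns of $V$ be the basis vectors with $b\le1-\mu/2$. Let $\Sigma$ be diagonal, with entry $\sqrt{x_+(p_k)}$ for each such vector of class $k$, and put $U=XV\Sigma^{-1}$. The bound for small singular values, together with \eqref{eq:sum} and \eqref{eq:active}, gives
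\[
\|X-U\Sigma V^T\|_F\lesssim\|G\|_F,\qquad\|U^TU-I\|_F\lesssim\|G\|_F .
\]
Choose $\eta$ so small that the second norm is below one. Then $\hat U=U(U^TU)^{-1/2}$ has orthonormal columns, and $\|U-\hat U\|_F\le\|U^TU-I\|_F$. The matrix $\hat U\Sigma V^T$ belongs to $\cM$, and its distance from $X$ is $\lesssim\|G\|_F$. \qed

\subsection{Proof of Corollary~\ref{cor:alg}}

Concavity of $\log\det$ gives $f(X^0)\ge-\mu Rd/2$. The inequality $\log(1+x)-\mu x\le\log(1/\mu)$ gives $\sup f\le(d/2)\log(1/\mu)$. So the initial gap is at most some $\Delta_f=\Theta(d)$.

We apply \cite[Theorem~3]{jin} to $-f$. For $0<\theta\le\ell^2/\varrho$, it states that with probability at least $1-\pi$ the perturbed method returns a point with $\|\nabla f\|_F\le\theta$ and $\nabla^2f\preceq\sqrt{\varrho\theta}\,I$, within
\[
O\Big(\frac{\ell\Delta_f}{\theta^2}\log^4\frac{dm\,\ell\Delta_f}{\theta^2\pi}\Big)
\]
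iterations. Use Theorem~\ref{thm:robust} with $\gamma=\gamma_*/2$. For a small $\theta$ independent of $d$ and $m$, the returned point is within $1/(C\varrho)$ of $\cM$.

The set $\cM$ is a finite union of orbits of a compact group of rotations, hence of disjoint compact manifolds. At $X^*\in\cM$, the Hessian $H$ is negative semidefinite and vanishes on the tangent space. For a normal vector $N$, apply Theorem~\ref{thm:robust} to $X^*+uN$ and let $u\to0$. This gives $\|HN\|_F\ge\|N\|_F/C$, so $-\ell I\preceq H\preceq-I/C$ on the normal space.

Now let $X=X^*+N$, where $X^*$ is a nearest point of $\cM$ and $\|N\|_F\le1/(C\varrho)$. Then
\[
\dist\Big(X+\frac1\ell\nabla f(X),\cM\Big)\le\Big(1-\frac1{C\ell}\Big)\|N\|_F+\frac{\varrho}{2\ell}\|N\|_F^2\le\Big(1-\frac1{2C\ell}\Big)\|N\|_F .
\]
Thus $O(\log(1/\varepsilon))$ further gradient steps suffice. \qed

\end{document}
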